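# Exact Limiting Power of Sparse Segment Identification with Many, Closely Spaced Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of an unknown number $q$ of segments, with positive means and lengths at most a known $L$, from $n$ observations with Gaussian white noise of known variance. The optimality theory of likelihood ratio selection requires that $q$ and $L$ be subpolynomial in $n$ and that the segments be more than $L$ apart. We replace these conditions by the requirement that the total length of the segments be $o(n)$. A segment of length $s$ is described by two margins: the excess $a$ of its strength over $\sqrt{2\log\{n/(qs)\}}$, and the excess $b$ of the strength of its edges over the threshold for locating a gap. We give a nearly linear-time procedure that reports at most $q+o_P(q)$ intervals. If all margins are at least $a$ and $b$, it identifies an expected fraction at least $\min\{\Phi(a),\Phi(b)^2\}-o(1)$ of the segments. For fixed $a$ and $b$, when $q\to\infty$, $qL=o(n)$ and $L\ge\log n$, this is the exact minimax limit among procedures that report $O(q)$ intervals.

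**Keywords:** Likelihood ratio selection; multiple testing; minimax power; change-points; DNA copy number

## 1 INTRODUCTION

A copy number variant appears in genotyping data as a short run of markers with shifted intensity. It can be missed because it is too weak to stand out from the noise, or because it lies so close to another variant that the two look like one. In this paper we determine the loss of power due to these two causes.

We use the model of Jeng, Cai and Li (2010), with the known noise level scaled to one:

$$X_i=\theta_i+Z_i,\qquad \theta_i=\sum_{j=1}^q\mu_j1_{\{i\in I_j\}},\qquad 1\le i\le n. \tag{1}$$

The $Z_i$ are independent $N(0,1)$, the means $\mu_j$ are positive, and $I_1,\dots,I_q$ are disjoint intervals of lengths $s_j$, numbered from left to right. The number, locations, lengths and means of the segments are unknown. We call $\mu_j\sqrt{s_j}$ the strength of $I_j$.

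Jeng et al. (2010, Theorem 2) showed that likelihood ratio selection (LRS) identifies all segments of strength at least $\sqrt{2(1+\epsilon_n)\log n}$, where $\epsilon_n\gg\sqrt{\log(eq)/\log n}$. They assumed that

$$\max_j s_j\le L<\underline d,\qquad \log L=o(\log n),\qquad \log q=o(\log n), \tag{2}$$

where $\underline d$ is the smallest distance between segments. Building on the penalized scan (Dümbgen and Spokoiny 2001; Chan and Walther 2013), Kou (2017) allowed polynomial lengths and lowered the threshold to $\sqrt{2\log(en/s_j)}$. That result assumes a polylogarithmic $q$ and $\underline d\gg\max_js_j\log n$, and polynomial $q$ is posed there as an open problem. Kou and Walther (2022) treated many segments, but for the problem of detecting their presence.

The problem is related to change-point analysis and to multiple testing. Verzelen et al. (2023) found the optimal energy for detecting a change-point up to a constant factor, and Jang and Walther (2024) found the constant. Siegmund, Zhang and Yakir (2011) studied false discovery rates for scans. Davis and Walther (2026) gave a change-point procedure that controls the false discovery rate, with an optimal detection constant in certain subpolynomial regimes. For unstructured signals ($L=1$), Butucea et al. (2018) located the boundary for almost full recovery. Abraham, Castillo and Roquain (2024) showed that the minimax testing risk in that case tends to $1-\Phi(a)$ at strength $\sqrt{2\log(n/q)}+a$.

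We measure power by the fraction of segments identified, which stays informative when some segments are missed. We make three contributions under this criterion.

1. We remove all conditions in (2) except $\max_js_j\le L$, assuming instead that $\sum_js_j=o(n)$. The strength threshold falls to $\sqrt{2\log\{n/(qs_j)\}}$ and is attained without knowledge of $q$.
2. We replace the condition $\underline d>L$ by a threshold on the gaps. It is sharp in the minimax sense, and it admits gaps much shorter than the segments.
3. We find the limiting minimax power when both thresholds are approached within a constant, for $q\to\infty$, $qL=o(n)$ and $L\ge\log n$. It equals $\min\{\Phi(a),\Phi(b)^2\}$, which is larger than the product $\Phi(a)\Phi(b)^2$ that three independent tests would give.

We also prove a finite-sample bound that recovers the simultaneous guarantee of Jeng et al. (2010).

Section 2 describes the procedure. Section 3 gives its power, the matching bounds and a comparison with earlier thresholds. Section 4 discusses limitations, and the Appendix contains the proofs.

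## 2 PARTITIONED LIKELIHOOD RATIO SELECTION

The procedure, which we call PLRS, first cuts the sequence at edges found with a lenient threshold. It then tests the resulting pieces with a stricter one. Its inputs are a length bound $L\le n$, for which $L=n$ is allowed, and a number $x\ge3$ that governs the error level. To avoid boundary cases, we extend the data beyond $\{1,\dots,n\}$ by simulated $N(0,1)$ variables, with $\theta_i=0$ there.

For a sequence $Y$ and an interval $J$, write $Y(J)=|J|^{-1/2}\sum_{i\in J}Y_i$. For an integer $\tau$, consider the two *arms* $K_1=(\tau-v,\tau]$ and $K_2=(\tau,\tau+w]$, and define

$$T_Y(\tau;v,w)=\frac{\sqrt v\,Y(K_2)-\sqrt w\,Y(K_1)}{\sqrt{v+w}},\qquad Q_Y(\tau;v,w)=\sqrt{Y(K_1)^2+Y(K_2)^2}.$$

Thus $T$ is the two-sample contrast, and $|T|\le Q$. Thresholds are expressed through the increasing function

$$u(y)=\sqrt{2y}+y^{-1/4},\qquad y\ge1.$$

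Arm lengths are taken from the grid $\mathcal G=\{j2^i: i\ge0,\ 1\le j\le2\lceil\log n\rceil\}$. Let $\lfloor v\rfloor_{\mathcal G}$ be the largest element of $\mathcal G$ not exceeding $v\ge1$. It is at least $v/2$, and it is at least $v(1-1/\log n)$ if $v$ is an integer.

Steps 1–3 are run for each trial number of segments $k\in\{1,2,4,\dots\}$ with $k\le n$. Put $\ell_k=\min(L,n/k)$.

**Step 1.** For each radius $r\in\{1,2,4,\dots\}$ with $r\le\ell_k$, let $y_r=x+\log(\ell_k/r)$. Call $(\tau,r)$, $0\le\tau\le n$, a *flag* if

$$|T_X(\tau;v,w)|\ge u(y_r)\quad\text{for some }v,w\in\mathcal G\cap[r,ry_r^2], \tag{3}$$

$$|T_X(\tau;r,r)|\ge z_r:=\sqrt{2x+20\log y_r}. \tag{4}$$

The flag has *window* $(\tau-r,\tau+r]$ and *zone* $[\tau-(r-1),\tau+(r-1)]$.

**Step 2.** Visit the flags in order of increasing radius, breaking ties from left to right. Retain $(\tau,r)$ if $[\tau-2(r-1),\tau+2(r-1)]$ meets no zone retained earlier. The retained zones $B_1<B_2<\cdots$ are disjoint, and the intervals $(\max B_i,\min B_{i+1}]$ are called *pieces*.

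**Step 3.** For a piece $J=(\alpha',\beta']$ of length $p\le n/k$, let $\eta=x+\log\{n/(kp)\}$. Put $J$ in the list $\mathcal O_k$ if $X(J)\ge\sqrt\eta$ and

$$Q_X(\tau;v,w)\ge u(\eta)\quad\text{for some }\tau\in[\alpha'-p,\beta'+p],\ \ v,w\in\mathcal G\cap[p/\eta,p\eta^2]. \tag{5}$$

**Step 4.** Let $\hat k$ be the largest $k$ with $k\le|\mathcal O_k|\le xk$, and report $\hat{\mathbb I}=\mathcal O_{\hat k}$. If there is no such $k$, report nothing.

Condition (3) detects an edge and (4) confirms its position. Condition (5) lets a piece borrow evidence from its surroundings. Step 2 adapts the bottom-up aggregation of Verzelen et al. (2023) and Pilliat, Carpentier and Verzelen (2023), and Step 4 follows the idea of Benjamini and Hochberg (1995). Sparse grids of this kind are standard; see Jang and Walther (2024).

For $x\le\log n$, only $O(\log^2n)$ arm lengths occur. With cumulative sums, the running time is therefore $n$ times a power of $\log n$.

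## 3 ASYMPTOTIC OPTIMALITY OF PLRS

We keep the dissimilarity $D(J,I)=1-|J\cap I|/\sqrt{|J||I|}$ of Jeng et al. (2010).

**Definition 1.** Given a tolerance $\delta=\delta_n$, an interval $J$ *matches* $I$ if $D(J,I)\le\delta$. Let $M$ be the number of segments matched by a reported interval, and let $F=|\hat{\mathbb I}|-M$. The *power* of a procedure is $\mathbb EM/q$.

A match implies

$$|J\cap I|\ge(1-\delta)^2\max(|I|,|J|). \tag{6}$$

Hence, for small $\delta$, an interval matches at most one member of a disjoint family, and $F$ counts the superfluous reports. Power is meaningful only if the number of reports is limited. The next notion is taken from Abraham et al. (2024).

**Definition 2.** A procedure is *sparsity preserving* over a class of configurations if, for some constant $C_1$, $\mathbb P(|\hat{\mathbb I}|>C_1q)\to0$ uniformly over the class.

Let $g_j^-$ and $g_j^+$ be the numbers of sites between $I_j$ and its left and right neighbors, with $g_1^-=g_q^+=\infty$. Put

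$$t_j=\sqrt{2\log_+\frac n{qs_j}},\qquad h_j^\pm=\Big(\frac1{s_j}+\frac1{g_j^\pm}\Big)^{-1},\qquad \ell=\min(L,n/q).$$

The *strength margin* and the two *edge margins* of $I_j$ are

$$a_j=\mu_j\sqrt{s_j}-t_j,\qquad b_j^\pm=\mu_j\sqrt{h_j^\pm}-\sqrt{2\log_+(\ell/h_j^\pm)},$$

with $b_j^\pm=-\infty$ if $g_j^\pm=0$. Call $I_j$ *isolated* if both of its gaps are at least $s_jt_j^2$. Define

$$\pi_j=\begin{cases}\Phi(a_j)&\text{if $I_j$ is isolated},\\[2pt] \min\{\Phi(a_j),\ \Phi(b_j^-)\Phi(b_j^+)\}&\text{otherwise.}\end{cases}$$

### 3.1 Power of PLRS

Let $\nu=\nu_n\to\infty$ at any rate. We assume

$$\max_js_j\le L,\qquad\sum_js_j\le n/\nu, \tag{7}$$

and choose $x$ and $\delta$ so that

$$x\to\infty,\qquad x^2=o(\log\log\nu),\qquad 8(\log\nu)^{-1/8}\le\delta\to0. \tag{8}$$

For example, $x=3+(\log\log n)^{1/3}$ is suitable whenever $\nu$ grows polynomially.

**Theorem 1.** *Assume model (1) and condition (8). The following statements hold for PLRS, uniformly over configurations satisfying (7).*

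*(i) If $q=0$, then $\mathbb P(\hat{\mathbb I}\ne\emptyset)\to0$. If $q\ge1$, then $|\hat{\mathbb I}|\le q+o_P(q)$, and only $o_P(q)$ reported intervals meet no segment.*

*(ii) If $q\ge1$, then*

$$\frac{\mathbb EM}q\ge\frac1q\sum_{j=1}^q\pi_j-o(1).$$

*(iii) If $q\ge1$, $\min_ja_j$ is bounded below and $\min_{j,\pm}b_j^\pm\to\infty$, then $F=o_P(q)$.*

Parts (i) and (ii) allow segments of very different lengths, and any number of them may be undetectable or may touch each other.

The minimum in $\pi_j$ has a simple explanation. If there is little signal near $I_j$, its edges can be tested with long outer arms, and all three tests reduce to the single statistic $X(I_j)$. If there is substantial signal nearby, the edges may be hard to find, but that signal makes (5) hold with high probability.

### 3.2 Limits for all procedures

**Theorem 2.** *Assume model (1), and let $\delta\to0$. In each part, consider any procedure, possibly randomized, that is sparsity preserving over the configurations described.*

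*(i) Let $q\ge1$ lengths $s_j$ and means $\mu_j$ be given, with $n/\sum_js_j\to\infty$. There is a placement of these segments, with all but $o(q)$ of them isolated, for which*

$$\frac{\mathbb EM}q\le\frac1q\sum_{j=1}^q\Phi(a_j)+o(1).$$

*(ii) Let $q\to\infty$, $qL\le n$ and $\mu>0$, and let $g\ge1$ be an integer with $L/g\to\infty$. There is a configuration of $q$ segments with mean $\mu$, lengths in $[L/5,L]$ and consecutive gaps $g$, for which*

$$\frac{\mathbb EM}q\le\Phi\Big(\mu\sqrt g-\sqrt{2\log(L/g)}\Big)^2+o(1).$$

By Theorems 1 and 2(i), PLRS with $L=n$ attains the best worst-case power for isolated segments, for every list of lengths and means satisfying (7). No length bound is needed in that case.

For general spacing, let $\Theta_n$ be the class of configurations of $q$ segments with $s_j\le L$, $a_j\ge a_n^*$ and $b_j^\pm\ge b_n^*$ for all $j$.

**Corollary 3.1.** *Suppose that $q\to\infty$, $\nu=n/(qL)\to\infty$, $L\ge\log n$, and (8) holds. Let $a_n^*\to a$ and $b_n^*\to b$, where $a,b\in(-\infty,\infty]$ and $\max(a_n^*,b_n^*)\le\sqrt{\log\nu}$. Every procedure that is sparsity preserving over $\Theta_n$ satisfies*

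$$\limsup_{n\to\infty}\ \inf_{\Theta_n}\frac{\mathbb EM}q\le\min\{\Phi(a),\Phi(b)^2\}.$$

*PLRS is sparsity preserving, and its worst-case power converges to this bound. In particular, a procedure with $M/q\to1$ and $F/q\to0$ in probability, uniformly over $\Theta_n$, exists if and only if $a=b=\infty$.*

### 3.3 Comparison with earlier thresholds

Suppose that there are $q=n^{c_1}$ isolated segments of length $n^{c_2}$, with $c_1+c_2<1$. The threshold of LRS is $\sqrt{2\log n}$, and that of the penalized scan is $\sqrt{2(1-c_2)\log n}$. Theorems 1 and 2 show that the boundary for identifying almost all segments is $\sqrt{2(1-c_1-c_2)\log n}$, with a transition of width $O(1)$. This settles the polynomial regime raised by Kou (2017) for our criterion, which differs from the simultaneous criterion used there.

Next, consider segments of length $s\asymp L$ with bounded strength margin, and put $\Lambda=\log\{n/(qs)\}$. The edge margin changes sign at a gap of about $s(\log\Lambda)/\Lambda$, provided this quantity is large. Condition (2) asks for gaps of at least $s$.

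The list $\mathcal O_1$ also gives a simultaneous guarantee.

**Theorem 3.** *There are absolute constants $C_0$ and $C$ with the following property. Assume model (1) with $n\ge8$, $x\ge3$, $0<\delta\le1$ and $\max_js_j\le L$. Let $\Omega$ be the set of segments satisfying*

$$\mu_j\sqrt{s_j}\ge\sqrt{2\log(n/s_j)}+C_0\sqrt x,\qquad \mu_j^2\min(g_j^-,g_j^+,\delta s_j)\ge C_0(x+\log L).$$

*With probability at least $1-C(q+1)e^{-x/3}$, every segment in $\Omega$ is matched in $\mathcal O_1$, every member of $\mathcal O_1$ meets a segment, and $|\mathcal O_1|\le q$.*

Under (2), take $\log(eq)\ll x\ll\min(\epsilon_n,1)^2\log n$ and $\delta=C_0(x+\log L)/\log n$. For large $n$, $\Omega$ then contains every segment of strength at least $\sqrt{2(1+\epsilon_n)\log n}$. With this choice of $x$, the list $\mathcal O_1$ has the consistency property in Theorem 2 of Jeng et al. (2010), and it also controls false reports under the alternative.

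## 4 DISCUSSION

Identification is governed by two searches: one for a segment in about $n/q$ sites of noise, and one for a gap in about $L$ sites of signal. Each has its own threshold, and in the worst case the power is that of the harder search.

Some questions remain. The bound in Theorem 2(ii) uses segments of length comparable to $L$. For a crowded segment much shorter than $L$, the value $\pi_j$ is a guarantee, and we do not claim that it is optimal for that particular configuration. The tolerance in (8) has not been optimized. The constants in PLRS were chosen for the proofs, and we have not studied its numerical performance. Negative means, unknown variance and non-Gaussian noise are not treated.

## APPENDIX: PROOFS

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Lemma A.4, where they may depend on the fixed parameters of that lemma.

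### Auxiliary lemmas

**Lemma A.1.** *Let $r>0$, $B\ge1$ and $z\ge1$, and let $U$ be an interval of length at most $Br$. The probability that $Q_Z(\tau;v,w)\ge z$ for some integers $\tau\in U$ and $v,w\in[r,Br]$ is at most $CB^3z^{12}e^{-z^2/2}$.*

*Proof.* Write $Z_i=W(i)-W(i-1)$ for a two-sided Brownian motion $W$. Cover the $Br$-neighborhood of $U$ by a grid of mesh $d=r/(4z^4)$, which has at most $CBz^4$ points. By the reflection principle, outside an event of probability $CBz^4e^{-z^2/2}$, rounding an argument down to the grid changes $W$ by at most $z\sqrt d$.

Let $Q'$ be the statistic formed from the normalized increments of $W$ between the rounded values of $\tau-v$, $\tau$ and $\tau+w$. Rounding changes each arm length by at most $d$. Outside the exceptional event we therefore have

$$Q_Z\le(1+z^{-4})Q'+\sqrt2/z,$$

so $Q_Z\ge z$ implies $Q'^2\ge z^2-6$. Each $Q'^2$ is $\chi^2_2$, and there are at most $CB^3z^{12}$ rounded triples. A union bound completes the proof. ∎

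Since $u(y)^2/2\ge y+y^{1/4}$, the probability in Lemma A.1 satisfies

$$\text{probability}\le Cy^{-6}e^{-y}\qquad\text{when } z=u(y)\text{ and }B=O(y^3). \tag{9}$$

Call a flag *interior* if its window lies inside a single segment. Let $S_k$ be the number of retained interior flags plus the number of members of $\mathcal O_k$ that meet no segment.

**Lemma A.2.** *Suppose that $\max_js_j\le L$ and $x\ge3$.*

*(a) For each $j$ and $k$, the probability that some flag has its window inside $I_j$ is at most $Ce^{-x}(1+s_j/\ell_k)$.*

*(b) $|\mathcal O_k|\le q+S_k$ and $\mathbb ES_k\le C(q+k)e^{-x/3}$.*

*(c) $\mathbb P(|\mathcal O_k|\ge k\text{ for some }k>2q)\le Ce^{-x/3}$.*

*Proof.* If two consecutive pieces meet the same segment, the flag between them is interior. Hence the number of pieces meeting a segment is at most $q$ plus the number of retained interior flags. This gives $|\mathcal O_k|\le q+S_k$.

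For each dyadic $r$, divide the integers into blocks of length $r$. A block contains the center of at most one retained flag of radius $r$. It also contains the left endpoint of at most one piece with length in $[r,2r)$. We can therefore bound $S_k$ by counting blocks in four cases. Throughout we use $\sum_ry_r^{-2}\le C$, which holds because the $y_r$ exceed 1 and are spaced by $\log2$.

*Case 1: an interior flag in $I_j$ for which (3) holds with both arms inside $I_j$.* Then $s_j\ge2r$, so at most $2s_j/r$ blocks are possible. The block contains a $\tau$ with $Q_Z(\tau;v,w)\ge u(y_r)$ for some $v,w\in[r,ry_r^2]$. By (9), this noise event has probability at most $Cy_r^{-6}e^{-x}r/\ell_k$. The expected number of such blocks is thus at most $Cy_r^{-6}e^{-x}s_j/\ell_k$. Note that $\sum_js_j/\ell_k\le q+k$.

*Case 2: any other interior flag in $I_j$.* An arm leaves $I_j$, so $\tau$ is within $ry_r^2$ of an endpoint of $I_j$. This allows $Cy_r^2$ blocks. By (4), $Q_Z(\tau;r,r)\ge z_r$. Since $z_r^2\le22y_r$, Lemma A.1 bounds the probability for one block by $Cy_r^{-4}e^{-x}$. Summing over blocks and radii gives $Ce^{-x}$ for each segment. Cases 1 and 2 prove (a).

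In the remaining cases, $J=(\alpha',\beta']\in\mathcal O_k$ meets no segment and has length $p\in[r,2r)$. Put $\eta_r=x+\log\{n/(kr)\}$, so that $\eta_r-1\le\eta\le\eta_r$.

*Case 3: (5) holds with arms that meet no segment.* Then $Q_Z(\tau;v,w)\ge u(\eta_r-1)$ for some $\tau$ within $4r$ of the block of $\alpha'$ and some $v,w\in[r/\eta_r,2r\eta_r^2]$. By (9), this has probability at most $C\eta_r^{-6}e^{-x}kr/n$. There are at most $2n/r$ blocks, so the expected count is at most $C\eta_r^{-6}ke^{-x}$.

*Case 4: an arm in (5) meets a segment.* Then $\alpha'$ is within $Cr\eta_r^2$ of an endpoint of a segment, which allows $Cq\eta_r^2$ blocks. Moreover, $Q_Z(\alpha';p,p)\ge X(J)\ge\sqrt{\eta_r-1}$. By Lemma A.1, the expected count over all $r$ is at most $Cq\sum_r\eta_r^8e^{-\eta_r/2}\le Cqe^{-x/3}$.

Let $S_k'$ be the sum of the indicators of the noise events in Cases 1 and 3, and let $S_k''$ be the corresponding sum for Cases 2 and 4. Then

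$$S_k\le S_k'+S_k'',\qquad \mathbb ES_k'\le C(q+k)e^{-x},\qquad \mathbb ES_k''\le Cqe^{-x/3},$$

which proves (b).

For fixed $r$, each event in Case 1 is independent of all but $Cy_r^2$ of the others. The standard deviation of their count is therefore at most $Cy_r^{-2}\sqrt{(q+k)e^{-x}}$. The same holds in Case 3 with $\eta_r$ in place of $y_r$. Adding standard deviations gives $\operatorname{Var}S_k'\le C(q+k)e^{-x}$.

For (c), we may assume that $x$ exceeds a large absolute constant. If $k>2q$ and $|\mathcal O_k|\ge k$, then $S_k'\ge k/4$ or $S_k''\ge k/4$. By the inequalities of Chebyshev and Markov, this has probability at most $C(1+q)e^{-x/3}/k$. Summing over dyadic $k>2q$ proves (c). ∎

**Lemma A.3.** *Let $I=(\alpha,\beta]$ have length $s>8\rho$. Suppose that $\alpha$ and $\beta$ are centers of flags with radii at most $\rho+1$, and that no flag has its window inside $I$. Then there is a piece $J$ whose endpoints are within $4\rho$ of $\alpha$ and $\beta$. Consequently, $D(J,I)\le8\rho/s$.*

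*Proof.* Either the flag at $\alpha$ is retained, or an earlier retained flag blocks it. In both cases some retained zone $B$, of half-width at most $\rho$, meets $[\alpha-2\rho,\alpha+2\rho]$. Thus $B\subset[\alpha-4\rho,\alpha+4\rho]$.

A zone that contains $\alpha$ and has half-width greater than $2\rho$ is visited after $B$. Its enlargement in Step 2 covers $[\alpha-2\rho,\alpha+2\rho]$, so it is not retained. Hence any retained zone containing $\alpha$ lies in $[\alpha-4\rho,\alpha+4\rho]$. The same statements hold at $\beta$.

A zone that meets $[\alpha,\beta]$ must contain $\alpha$ or $\beta$, since otherwise its window lies in $I$. So every retained zone lies in $(-\infty,\alpha+4\rho]$ or in $[\beta-4\rho,\infty)$. The piece between these two groups has the stated endpoints. Finally, $D(J,I)\le|J\triangle I|/|J\cup I|\le8\rho/s$. ∎

Call a segment *regular* if $s_j\le n/(q\sqrt\nu)$. Under (7), at most $q/\sqrt\nu$ segments are not regular.

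**Lemma A.4.** *Assume (7) and (8), and fix $\epsilon,c_0\in(0,1)$. The following statements hold uniformly over regular segments $I_j$ and $c_0q\le k\le2q$.*

*(a) If $\pi_j\ge\epsilon$, there is an event $\mathcal E_j$ such that $\mathbb P(\mathcal E_j)\ge\pi_j-2\epsilon$ and*

$$\mathbb P(\mathcal E_j\cap\{I_j\text{ is not matched in }\mathcal O_k\})\to0.$$

*This event does not depend on $k$, and it is determined by the noise in $I_j$ and its two gaps.*

*(b) If $a_j$ is bounded below and $b_j^\pm\to\infty$, then some piece matches $I_j$ with probability tending to one.*

*Proof.* Drop the index $j$, and write $I=(\alpha,\beta]$, $A=\mu\sqrt s$ and $\xi=Z(I)$. Regularity and (8) give

$$\log\nu\le t^2\le2\log n,\qquad x^2=o(\log t),\qquad s\le\ell_k\asymp\ell.$$

Put $\tilde a=\min(a,1/\epsilon)$ and $\tilde b^\pm=\min(b^\pm,1/\epsilon)$. In both parts $\tilde a$ is bounded, and $A\ge t+\tilde a$.

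Call $I$ *quiet* if $\theta(K)\le t^{3/4}$ for every interval $K$ adjacent to $I$ with $|K|\in\mathcal G\cap[s/t,st^2]$. Isolated segments are quiet.

*Step 1: flagging an endpoint.* We examine one endpoint of $I$ in two situations.

- (G) The edge margin $b$ on that side is bounded below, and $g$ denotes the true gap.
- (Q) The segment is quiet, and $g=\lfloor st^2\rfloor$.

Put $h=(1/s+1/g)^{-1}\ge1/2$ and $\lambda=\log(\ell/h)$. We sign each contrast so that the arm inside $I$ counts positively, and write $w$ and $v$ for the inner and outer arm lengths.

Suppose first that $h\ge st^{-1/4}$ and $\lambda\le t^{3/2}$. Let $r$ be the largest power of two not exceeding $\max(1,st^{-1/4})$, and take $v=w=r$. Then $s/t\le r\le\min(s,g)$ and $y_r=O(t^{3/2})$, so the thresholds in (3) and (4) are $O(t^{3/4})$. In both (G) and (Q), the contrast has mean at least

$$(\mu\sqrt r-t^{3/4})/\sqrt2\ge ct^{7/8}.$$

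The endpoint is therefore flagged with probability tending to one.

Suppose next that $h<st^{-1/4}$ or $\lambda>t^{3/2}$. Then $\lambda\ge\frac14\log t$, and so $x=o(\sqrt\lambda)$. Let $r$ be the largest power of two not exceeding $\max(1,h\lambda^{-1/6})$. We have

$$r-1\le st^{-1/4},\qquad r\le\min(s,g),\qquad h\lambda^{-1/6}/2\le r\le2h.$$

It follows that $y_r=\lambda+o(\sqrt\lambda)$, so that

$$u(y_r)=\sqrt{2\lambda}+o(1),\qquad z_r=O(\lambda^{1/4}).$$

Take $v=\lfloor\min(g,r\lambda^2/2)\rfloor_{\mathcal G}$ and $w=\lfloor\min(s,r\lambda^2/2)\rfloor_{\mathcal G}$. Both are allowed in (3). Since $\lambda\le\log(2n)$,

$$\frac1v+\frac1w\le\frac{1+2/\log n}h+\frac8{r\lambda^2}\le\frac{1+O(1/\lambda)}h. \tag{10}$$

In situation (G), the outer arm lies in the gap and $\mu\sqrt h\ge\sqrt{2\lambda}+\tilde b$. By (10), the contrast in (3) has mean at least $\sqrt{2\lambda}+\tilde b-o(1)$. The contrast in (4) has mean $\mu\sqrt{r/2}\ge c\lambda^{5/12}\gg z_r$.

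In situation (Q), we have $h=s(1-O(t^{-2}))$, and hence $t^{3/2}<\lambda\le t^2/2+o(1)$. Therefore $r\ge cst^{-1/3}$ and $r\lambda^2/2\ge g$ for large $n$. So $v=\lfloor g\rfloor_{\mathcal G}\asymp st^2$ and $w=\lfloor s\rfloor_{\mathcal G}$. The contrast in (3) has mean at least

$$A(1-O(t^{-2}))-O(t^{-1})\,t^{3/4}\ge\sqrt{2\lambda}+\tilde a-o(1),$$

and its noise part is $\xi+o_P(1)$. The contrast in (4) has mean at least $(ct^{5/6}-t^{3/4})/\sqrt2\gg z_r$.

Let $\xi^-$ and $\xi^+$ be the noise parts of the contrasts chosen for (3) at $\alpha$ and $\beta$ in situation (G). They are standard normal and do not depend on $k$. We have shown that, apart from an event of probability $o(1)$, the endpoint is flagged with $r-1\le st^{-1/4}$ on the event

$$\{\tilde b^\pm+\xi^\pm\ge\epsilon\}\ \text{ in (G)},\qquad\{\tilde a+\xi\ge\epsilon\}\ \text{ in (Q)}. \tag{11}$$

*Step 2: the event $\mathcal E$.* For every real $z$, we have $\Phi(\min(z,1/\epsilon)-\epsilon)\ge\Phi(z)-\epsilon$.

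If $I$ is quiet, take $\mathcal E=\{\tilde a+\xi\ge\epsilon\}$. Its probability is at least $\Phi(a)-\epsilon$.

If $I$ is not quiet, it is not isolated, so $\pi\ge\epsilon$ implies (G) on both sides. Take $\mathcal E$ to be the intersection of the two events for (G) in (11). Only the inner arms of the two contrasts can overlap, so $\operatorname{Cov}(\xi^-,\xi^+)\ge0$. For a bivariate normal vector with nonnegative correlation, an upper quadrant has probability at least the product of the marginal probabilities (Slepian 1962). Thus $\mathbb P(\mathcal E)\ge\Phi(b^-)\Phi(b^+)-2\epsilon$.

By Lemmas A.2(a) and A.3, on $\mathcal E$ and apart from probability $o(1)$, there is a piece $J$ whose endpoints are within $4st^{-1/4}$ of those of $I$. It satisfies $D(J,I)\le8t^{-1/4}\le\delta$.

Under the assumptions of (b), situation (G) applies on both sides whether or not $I$ is quiet. The same argument then gives a matching piece with probability at least $1-2\epsilon-o(1)$. Since $\epsilon$ is arbitrary, (b) follows.

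*Step 3: the piece is reported.* The piece has length $p=s(1+o(1))\le n/k$. Hence $\eta=t^2/2+O(x)$ and $u(\eta)=t+o(1)$. Also, $[p/\eta,p\eta^2]\supset[s/t,st^2]$, and both $\alpha$ and $\beta$ are allowed as $\tau$ in (5).

Since $\theta\ge0$, we have $\theta(J)\ge(1-D(J,I))A\ge(1-o(1))t$. By Lemma A.1, the maximum of $|Z(J')|$ over intervals $J'$ with endpoints within $s/8$ of those of $I$ is $O_P(1)$. So $X(J)\ge\sqrt\eta$, apart from probability $o(1)$.

Now take an inner arm of length $\lfloor s\rfloor_{\mathcal G}$ at either endpoint of $I$. Its normalized sum is at least $t+\tilde a+\xi-o_P(1)$. If $I$ is quiet, this exceeds $u(\eta)$ on $\mathcal E$, apart from probability $o(1)$, and (5) follows.

If $I$ is not quiet, choose as the outer arm an adjacent interval $K$ with $|K|\in\mathcal G\cap[s/t,st^2]$ and $\theta(K)>t^{3/4}$. Then

$$Q_X^2\ge t^2+t^{3/2}-O_P(t),$$

so (5) holds with probability tending to one. ∎

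### Proof of Theorem 1

The statement for $q=0$ is Lemma A.2(c). Let $q\ge1$. By the same lemma, with probability tending to one, either nothing is reported or $\hat k\le2q$. If $\hat k\le q/x^2$, then $|\hat{\mathbb I}|\le q/x$ by Step 4. The remaining values of $k$ satisfy

$$\sum_{q/x^2<k\le2q}\mathbb ES_k\le Cq(\log x)e^{-x/3}=o(q). \tag{12}$$

Together with $|\mathcal O_k|\le q+S_k$, this proves (i).

For (ii) and (iii), it suffices to consider sequences of configurations along which $q^{-1}\sum_j\pi_j\to\pi$ and $q$ is either constant or tends to infinity. We may assume $\pi>0$, since (ii) is trivial otherwise and the assumptions of (iii) imply it.

Fix $\epsilon<\pi/8$. Take the events $\mathcal E_j$ from Lemma A.4, setting $\mathcal E_j=\emptyset$ if $I_j$ is not regular or $\pi_j<\epsilon$. Let $Y=\sum_j1_{\mathcal E_j}$. Events whose indices differ by two or more are independent, so

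$$\mathbb EY\ge q(\pi-2\epsilon-o(1)),\qquad\operatorname{Var}Y\le q.$$

Let $M_k$ be the number of segments matched in $\mathcal O_k$. For fixed $c_0$, the interval $[c_0q,2q]$ contains a bounded number of dyadic $k$. Lemma A.4(a) therefore gives

$$\mathbb E\max_{c_0q\le k\le2q}(Y-M_k)_+=o(q). \tag{13}$$

Suppose $q\to\infty$, and choose a dyadic $k_0\in(\pi q/4,\pi q/2]$. By Chebyshev's inequality, (12) and (13), with probability tending to one,

$$k_0\le M_{k_0}\le|\mathcal O_{k_0}|\le2q\le xk_0.$$

Thus $k_0\le\hat k\le2q$ with probability tending to one.

Suppose $q$ is constant. Apart from probability $o(1)$, the event $Y\ge1$ implies $1\le|\mathcal O_1|\le q\le x$. On that event $\hat k$ exists and lies in $[1,2q]$.

In both cases, (13) yields $\mathbb EM\ge\mathbb EY-o(q)$. Letting $\epsilon\downarrow0$ proves (ii).

For (iii), let $G_k$ be the number of segments matched by no piece for the trial value $k$. The number of pieces meeting a segment is at most $q$ plus the number of retained interior flags, and $q-G_k$ of these pieces are matches. Hence $F\le G_{\hat k}+S_{\hat k}$ whenever something is reported. We have just shown that $\hat k$, when it exists, lies in $[c_0q,2q]$ for some fixed $c_0$, apart from probability $o(1)$. On this range, $\mathbb EG_k=o(q)$ by Lemma A.4(b), and $\mathbb ES_k=o(q)$ by (12). ∎

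### Proof of Theorem 2

We use a form of the standard truncated second moment argument.

**Lemma A.5.** *Let $U$ be uniform on $m$ slots. Given $U$, let $Y_i\sim N(A1_{\{i=U\}},1)$ independently. Partition the slots into groups of size at most $\gamma m$. Let $\mathcal L$ be a union of at most $H$ groups, chosen using $Y$ and further data independent of $(U,Y)$. For $A,z\ge0$,*

$$\mathbb P(U\in\mathcal L,\ Y_U\le z)\le H\big(\gamma+e^{z^2/4}/\sqrt m\big).$$

*Proof.* Let $\mathbb E_0$ refer to independent standard normal $Y_i$, and put $R_i=e^{AY_i-A^2/2}1_{\{Y_i\le z\}}$. Then $\mathbb E_0R_i\le1$ and $0\le R_i\le e^{z^2/2}$, so $R_i$ has variance at most $e^{z^2/2}$. The probability in question equals

$$\frac1m\mathbb E_0\sum_{i\in\mathcal L}R_i\le H\gamma+\frac Hm\,\mathbb E_0\max_G\Big|\sum_{i\in G}(R_i-\mathbb E_0R_i)\Big|,$$

where $G$ ranges over the groups. Bounding the squared maximum by the sum of squares shows that the last expectation is at most $(me^{z^2/2})^{1/2}$. ∎

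We apply the lemma with $z=\sqrt{2\log m}-\epsilon$, where $\epsilon>0$ is fixed. The bound then tends to zero if $H$ is fixed, $m\to\infty$ and $\gamma\to0$.

Replacing the reported list by the empty list whenever it has more than $C_1q$ members changes the power by $o(1)$. So we assume $|\hat{\mathbb I}|\le C_1q$. In each part we bound the power averaged over a random configuration, which gives the same bound for at least one configuration.

*Part (i).* Put $\nu=n/\sum_js_j$. Place the $o(q)$ segments that are not regular at fixed positions in the left half of the sequence. Give each regular segment its own cell of length $d=\lfloor n/(2q)\rfloor$ in the right half.

In the middle half of cell $j$, mark $m_j=\lfloor d/(4s_j)\rfloor$ disjoint slots of length $s_j$. Place $I_j$ in a uniformly chosen slot, independently across cells. Uniformly in $j$, we have $m_j\asymp n/(qs_j)\to\infty$ and $d\gg s_jt_j^2$. So these segments are isolated, and $\sqrt{2\log m_j}=t_j+o(1)$.

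Let $\mathcal L_j$ be the set of slots in cell $j$ that are matched by a reported interval. By (6), $\sum_j|\mathcal L_j|\le C_1q$. Hence at most $C_1q/H$ cells have $|\mathcal L_j|>H$.

Apply Lemma A.5 with singleton groups to the normalized slot sums in cell $j$, selecting $\mathcal L_j$ if $|\mathcal L_j|\le H$ and nothing otherwise. The residuals within these slots and all other observations are independent of the slot sums and of the chosen slot. Therefore

$$\mathbb P(I_j\text{ is matched},\ |\mathcal L_j|\le H)\le\mathbb P(Y_U>z)+o(1)\le\Phi(a_j)+\epsilon+o(1).$$

Average over $j$, and then let $H\to\infty$ and $\epsilon\downarrow0$.

*Part (ii).* Put $d=\lfloor L/2\rfloor$ and $m=\lfloor L/(4g)\rfloor$. Start with mean $\mu$ on $(0,qd]$. Independently for $j=1,\dots,q-1$, set the mean to zero on one of the slots

$$(jd+(i-1)g,\ jd+ig],\qquad1\le i\le m,$$

chosen uniformly. For large $n$, this produces $q$ segments with lengths in $[L/5,L]$.

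For $1<j<q$, let $\mathcal R_j$ be the set of reported intervals that match some possible position of $I_j$. By (6), the endpoints of a match are within $8\delta L$ of those of the segment. The ranges of possible left endpoints for different $j$ are at least $L/5$ apart. So the sets $\mathcal R_j$ are disjoint for large $n$, and at most $C_1q/H$ of them have more than $H$ members.

Divide the slots of each gap into consecutive groups of size $\lceil\delta m\rceil$, the last one possibly smaller. Then $\gamma\le\delta+1/m\to0$. An interval in $\mathcal R_j$ can match $I_j$ only if each of the two adjacent gaps lies in a range of at most $C\delta m+1$ consecutive slots, determined by that interval. Such a range meets at most $C$ groups.

Apply Lemma A.5 to each of the two gaps, with $Y_i=\mu\sqrt g-X(\text{slot }i)$ and with $CH$ in place of $H$. Apart from probability $o(1)$, if $I_j$ is matched and $|\mathcal R_j|\le H$, then $Y_U>z$ for both gaps. These two variables are independent $N(\mu\sqrt g,1)$. Hence

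$$\frac{\mathbb EM}q\le\Phi(\mu\sqrt g-z)^2+\frac{C_1}H+\frac2q+o(1).$$

Since $z=\sqrt{2\log(L/g)}-\epsilon+o(1)$, letting $H\to\infty$ and $\epsilon\downarrow0$ proves (ii). ∎

### Proof of Corollary 3.1

By Theorem 1, PLRS is sparsity preserving over $\Theta_n$, and its power is at least $\min\{\Phi(a),\Phi(b)^2\}-o(1)$. It remains to check that the configurations used in the proof of Theorem 2 can be chosen in $\Theta_n$.

If $a<\infty$, use part (i) with $s_j=L$ and $a_j=a_n^*$. All segments are regular and all gaps are much longer than $L$. So $b_j^\pm=(1+o(1))\sqrt{2\log\nu}\ge b_n^*$ for large $n$. This gives the bound $\Phi(a)$.

If $b<\infty$, use part (ii) with $g=1$ and $\mu=\sqrt{2\log L}+b+\epsilon$. The edge margins between segments are $b+\epsilon+o(1)$, and the two outer margins tend to infinity. Since $L\ge\log n$, every strength is at least $\mu\sqrt{L/5}\gg\sqrt{\log n}$, so $a_j\ge a_n^*$ for large $n$. This gives the bound $\Phi(b+\epsilon)^2$ for every $\epsilon>0$.

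Finally, any procedure with $F/q\to0$ is sparsity preserving, so $M/q\to1$ forces $a=b=\infty$. Conversely, if $a=b=\infty$, then PLRS has $M/q\to1$ by Theorem 1(ii), and $F/q\to0$ by Theorem 1(i). ∎

### Proof of Theorem 3

Take $k=1$, so that $\ell_1=L$. Fix $I=(\alpha,\beta]\in\Omega$, and write $A=\mu\sqrt s$, $t=\sqrt{2\log(n/s)}$ and $R=\min(g^-,g^+,\delta s)$. Let $r$ be the largest power of two not exceeding $\max(1,R/32)$. Then

$$R/64\le r\le\min(g^-,g^+,s),\qquad r-1\le\delta s/32.$$

The thresholds in (3) and (4) are at most $5\sqrt{x+\log L}$. At each endpoint of $I$, the contrast with $v=w=r$ has absolute mean at least $\sqrt{C_0(x+\log L)/128}$. For large $C_0$, both endpoints are therefore flagged except with probability $2e^{-x}$.

By Lemmas A.2(a) and A.3, except with probability $Ce^{-x}$, there is a piece $J$ with $D(J,I)\le\delta/4$ and with endpoints within $s/8$ of those of $I$. Its length $p$ lies in $[3s/4,5s/4]$. Hence $3\le\eta\le t^2/2+x+1$, which gives

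$$u(\eta)\le t+3\sqrt x,\qquad\sqrt\eta\le t/\sqrt2+2\sqrt x.$$

We have $\theta(J)\ge3A/4$. By Lemma A.1, $Z(J)\ge-3\sqrt x$ except with probability $Ce^{-x}$. So $X(J)\ge\sqrt\eta$ when $C_0$ is large.

The choice $\tau=\alpha$, $v=w=\lfloor s\rfloor_{\mathcal G}$ is allowed in (5). The normalized sum over the inner arm has mean at least

$$A(1-1/\log n)\ge t-1+C_0\sqrt x/2.$$

Thus (5) holds except with probability $e^{-x}$, and then $J\in\mathcal O_1$.

A union bound over $\Omega$ costs at most $Cqe^{-x}$. By Lemma A.2(b), $S_1=0$ except with probability $C(q+1)e^{-x/3}$, which gives the remaining two assertions. ∎
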